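# CALIBRATION TO AMERICAN OPTIONS BY WEIGHTED LEAST SQUARES: ABSENCE OF SPURIOUS STATIONARY POINTS AND A GLOBALLY CONVERGENT GAUSS–NEWTON SOLVER

Claude

*Autonomous unpublished manuscript*

**Abstract.** The calibration of a local volatility to American puts and calls is studied as a nonconvex least-squares problem constrained by parabolic variational inequalities. The squared volatility ranges over any closed convex set of functions that lie between two positive constants and obey a fixed bound on three derivatives. The data are the out-of-the-money and near-the-money prices for all strikes and all maturities up to a finite horizon. The residuals carry a weight of explicit form that grows in the wings and decays sufficiently fast with maturity. It is proved that, for exact data and no regularization, the true volatility is the only stationary point. For arbitrary data and any nonnegative convex regularizer, every stationary point is globally optimal up to a constant factor. From every admissible starting point, a damped Gauss–Newton method reduces the residual geometrically to a multiple of the noise level. The decay rate of the weight cannot be chosen independently of the derivative bound.

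**Key words.** American options, local volatility, free boundary, inverse problem, MPECs, stationary points, global convergence

**AMS subject classifications.** 35R30, 35R35, 49K20, 65J22, 91G20

## 1. Introduction.

Listed options on single stocks are usually of American type, so that the holder may exercise at any time up to maturity. In a local volatility model with interest rate $r\ge0$ and dividend yield $q\ge0$, the stock price obeys

$$dS_t=(r-q)S_t\,dt+\sigma(t,S_t)S_t\,dW_t .$$

The American put and call with strike $K$ and maturity $T$ are worth

$$(1.1)\qquad F_1=\sup_{\tau\le T}\mathbb E\big[e^{-r\tau}(K-S_\tau)^+\big],\qquad F_2=\sup_{\tau\le T}\mathbb E\big[e^{-r\tau}(S_\tau-K)^+\big],$$

where $\tau$ runs over stopping times. Each price is obtained from a parabolic variational inequality with $\sigma^2$ in its leading coefficient. The function $\sigma$ has to be inferred from quoted prices.

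For European options one has Dupire's equation [13], a regularization theory [9, 14], and convex formulations based on entropy [5]. For American options, explicit inversions are known for perpetual contracts in time-homogeneous models [3, 15]. At finite maturities one either corrects approximately for early exercise [8, 12] or minimizes a least-squares misfit subject to the variational inequalities, as Achdou and Pironneau do [1, 2]. The second approach yields a mathematical program with equilibrium constraints (MPEC).

Hintermüller and Tber [19] derived C-stationarity conditions and a Newton-type solver for a variant with distributed observations, and they left the calibration to several strikes and maturities for future work. They also stress that a solver for such a nonconvex problem guarantees only stationary points. This raises the question of whether a stationary point need have anything to do with the volatility that produced the data. The regularization theory of [9, 14] concerns global minimizers, and the convergence theory of iterative methods in [11, 17, 23] requires a good initial guess. We know of no global result for the least-squares functional, even for European options.

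We answer this question for a suitably weighted misfit. Let $a=\sigma^2/2$ lie between two positive constants and satisfy a fixed bound on three derivatives. Let $F(a)$ collect the out-of-the-money and near-the-money prices (1.1) up to a finite horizon, and measure residuals in $L^2$ with the weight

$$(1.2)\qquad \omega(T,k)=T^{-2}\exp\big(2\varepsilon k^2/T-2\lambda T\big),$$

where $k$ is the forward log-moneyness. Our main result, Theorem 5.2, states that for small $\varepsilon>0$ and $\lambda\ge\lambda_0(\varepsilon)$ there is $\gamma>0$ with

$$(1.3)\qquad \big\langle F'(a)(\tilde a-a),\,F(\tilde a)-F(a)\big\rangle\ge\gamma\big(\|F'(a)(\tilde a-a)\|^2+\|F(\tilde a)-F(a)\|^2\big)$$

for *all* admissible $a$ and $\tilde a$. No smallness is required of $\tilde a-a$, the rates, the horizon, or the a priori bounds. For exact data the misfit therefore decreases along the whole segment from any admissible point to the true coefficient, and convex constraints cannot create a spurious stationary point. Global error bounds and the global convergence of a Gauss–Newton method follow.

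An exponential factor in time already occurs in [19], where it makes the differential operator coercive. Here it is used to control the nonconvexity. For European prices, (1.3) comes from an $H^{-1}$ energy estimate that compares two parabolic operators. We then show that the sensitivity of an American price is a positive multiple of the European sensitivity plus a Volterra term, which the weight makes small. The multiple is positive because the exercise boundary keeps a distance of order at least $\sqrt{s|\log s|}$ from the strike at time to maturity $s$, a behavior known from [6].

Several ideas come from elsewhere. Inequality (1.3) is a global version of Scherzer's weak tangential cone condition [23]. Hardt, Ma, and Recht [18] obtain a similar property for linear dynamical systems from the positivity of a quotient of transfer functions, and Lemma 4.1 is a parabolic counterpart of their observation. Exponential damping is used against local minima in seismic inversion [24]. Klibanov's convexification [20] applies Carleman weights to the residual of a transformed differential equation, whereas we keep the output misfit and change only its weights.

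Section 2 contains the estimates for the forward problem, and section 3 sets up the calibration. The linearized problem is analyzed in section 4. We prove (1.3) and its consequences for stationary points in section 5 and treat the solver in section 6. Section 7 deals with finitely many quotes and with the need for the weight.

## 2. Forward model.

We fix a horizon $\bar T$, normalize $S_0=1$, and set

$$X_t=\log S_t-(r-q)t,\qquad k=\log K-(r-q)T,\qquad a(t,x)=\tfrac12\sigma^2\big(t,e^{x+(r-q)t}\big).$$

Then $X_0=0$, the process $e^{X}$ is a martingale, and $X$ has generator $aD$, where $D=\partial_x^2-\partial_x$. We write $D^*=\partial_x^2+\partial_x$ and $Q=(0,\bar T]\times\mathbb R$. For given $0<\underline a<\bar a$ and $M>0$ let

$$\mathcal A=\big\{a\in W^{3,\infty}(Q):\ \underline a\le a\le\bar a,\ \ |\partial^j a|\le M\text{ for }1\le|j|\le3\big\}.$$

This set is convex. We give it the topology of locally uniform convergence, in which it is compact.

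Unless indicated otherwise, positive constants $c,C$ depend only on $\bar T,r,q,\underline a,\bar a,M$, and the cutoff chosen in section 3. We write $f\asymp g$ for $cg\le f\le Cg$. Local Schauder and $W^{2,1}_p$ estimates are those of [21].

### 2.1. Densities.

Let $p(t',x';t,x)$ be the transition density of $X$, and put $p(t,x)=p(0,0;t,x)$. Let $\partial^{(0)}$ be the identity, let $\partial^{(1)}=\partial_x$, and let $\partial^{(2)}$ stand for $\partial_x^2$ or $\partial_t$. With $u=t-t'$, the Gaussian bounds [4, 21] read

$$(2.1)\qquad p(t',x';t,x)\ge cu^{-1/2}e^{-C(x-x')^2/u},\qquad|\partial^{(j)}p(t',x';t,x)|\le Cu^{-(1+j)/2}e^{-c(x-x')^2/u}.$$

We also need relative bounds. They involve the length $\ell(t,x)=(1/t+x^2/t^2)^{-1/2}$.

**LEMMA 2.1.** *Let $a\in\mathcal A$.*

(i) *$|\partial^{(j)}p(t,x)|\le C\ell(t,x)^{-j}p(t,x)$ for $j=1,2$.*

(ii) *If $x\le k\le C_0\sqrt T$, then $p(T,x)\le Cp(T,k)e^{-c(k-x)/\ell(T,k)}$, with constants depending also on $C_0$.*

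*Proof.* The process $Y_t=\int_0^{X_t}(2a(t,\xi))^{-1/2}d\xi$ satisfies $dY=B(t,Y)dt+dW$ with $|B(t,0)|+|B_y|\le C$. Hence $|\mathbb EY_t|\le Ct$, and the Malliavin derivative $\mathsf D_uY_t=\exp\int_u^tB_y$ lies between $c$ and $C$. As in [22], put $H(y)=\mathbb E[Y_t-\mathbb EY_t;\,Y_t>y]$. For smooth $f$ with compactly supported derivative, the Clark–Ocone formula gives

$$\int f'H\,dy=\operatorname{Cov}(Y_t,f(Y_t))=\mathbb E\Big[f'(Y_t)\int_0^t\mathsf D_uY_t\,\mathbb E(\mathsf D_uY_t\mid\mathcal F_u)\,du\Big].$$

Thus $Y_t$ has density $H/\varsigma$ for a function $\varsigma\asymp t$, and $(\log H)'=-(y-\mathbb EY_t)/\varsigma$. The map from $x$ to $y$ is bi-Lipschitz and fixes the origin. Integrating the last identity therefore proves (ii). It also shows that $p(t,x')\asymp p(t,x)$ for $|x'-x|\le C\ell(t,x)$.

Fix $(t,x)$ and write $\ell=\ell(t,x)$. For $t-\ell^2/2\le t'<t$, the function $p(t',\cdot)$ is comparable to a constant on $[x-\ell,x+\ell]$. By the Chapman–Kolmogorov equation and (2.1), this constant is at most $Cp(t,x)$. The interior Schauder estimate for $p_t=D^*(ap)$ on this cylinder gives (i). □

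### 2.2. The exercise boundary.

Under the measure with density $e^{X_T}$, the process $-X$ has generator $\check aD$, where $\check a(t,x)=a(t,-x)$. Consequently,

$$(2.2)\qquad F_2(a;r,q)(T,k)=K\,F_1(\check a;q,r)(T,-k),$$

and it suffices to study puts. For $r=0$ the put is European, so we assume $r>0$ in this subsection.

Fix $(T,k)$, and put $s=T-t$, $z=x-k$, and $L=L(s)=1+|\log s|$. We use $(t,x)$ and $(s,z)$ interchangeably as arguments. We have $F_1=e^kv(T,-k)$, where

$$v(s,z)=\sup_{t\le\tau\le T}\mathbb E_{t,x}\Big[e^{-q(\tau-t)}\big(e^{(r-q)(T-\tau)}-e^{X_\tau-k}\big)^+\Big].$$

The function $w=v-e^{(r-q)s}+e^z$ solves the complementarity system

$$(2.3)\qquad \min\{\mathcal Lw+\rho,\ w\}=0,\qquad w(0,z)=(e^z-1)^+,$$

with $\mathcal L=\partial_s-aD+q$ and $\rho=re^{(r-q)s}-qe^z$.

We use the following classical facts [7, 16]. The function $v$ is bounded and continuous, and it belongs to $W^{2,1}_{p,\mathrm{loc}}\{s>0\}$ for every $p<\infty$. It is convex and nonincreasing in $e^z$, and it is nondecreasing in $a$. The first time $\tau$ at which $w$ vanishes, capped at $T$, is optimal.

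It follows that $\{w=0\}=\{z\le\beta(s)\}$ for some function $\beta$. Comparison with the perpetual put for the constant $\bar a$, together with $v>0$, gives $-C\le\beta(s)\le Cs$. We set

$$b(t)=k+\beta(s),\qquad y=x-b(t),\qquad\Lambda=w_z-w,\qquad\Gamma=Dw=\Lambda_z .$$

Then $\Gamma\ge0$ and $0\le\Lambda\le C$. The function $\Lambda$ is continuous for $s>0$ and vanishes on $\{w=0\}$. By convexity, $\Lambda\to1_{\{z>0\}}$ for $z\ne0$ as $s\downarrow0$. Inside expectations, functions are evaluated along the path of $X$.

**LEMMA 2.2.** *For $a\in\mathcal A$ and $r>0$,*

$$(2.4)\qquad\Lambda\asymp\mathbb E_{t,x}(\tau-t)+\mathbb P_{t,x}(\tau=T,\ X_T>k),$$

$$(2.5)\qquad\mathbb E_{t,x}\int_t^\tau\Gamma\,du\le C\sqrt{sL}\,\Lambda .$$

*Proof.* Applying $\partial_z-1$ to (2.3) gives $\mathcal L\Lambda=a_z\Lambda_z+re^{(r-q)s}$ in $\{w>0\}$. Multiplication by $\sqrt a$ removes the first-order term:

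$$(\partial_s-aD)(\sqrt a\Lambda)=c_1\sqrt a\Lambda+\sqrt a\,re^{(r-q)s},\qquad|c_1|\le C .$$

The Feynman–Kac formula yields (2.4).

The function $N=e^{Cs}\sqrt a\Lambda$ takes values in a fixed interval $[0,\bar N]$ and satisfies $(\partial_s-aD)N\ge c$. Now freeze $s$, and let $N_0$ be the value of $N$ at the starting point. Since $N$ is a supermartingale with drift at most $-c$ up to time $\tau$,

$$\mathbb E_{t,x}\int_t^\tau(N+s)\,du\le CsN_0 .$$

Define an increasing concave function on $[0,\bar N]$ by $\varphi(0)=0$ and $\varphi'(n)=\log\frac{\bar N+s}{n+s}$. Itô's formula gives

$$\mathbb E_{t,x}\int_t^\tau\frac{aN_z^2}{N+s}\,du\le\varphi(N_0)\le CLN_0 .$$

By the Cauchy–Schwarz inequality, $\mathbb E_{t,x}\int_t^\tau|N_z|\,du\le C\sqrt{sL}\,N_0$. Since $\Gamma\le C(|N_z|+N)$, we obtain (2.5). □

We shall compare $w$ with three families $w^\mu\ge0$, namely $w(s+\mu,z)$, $w((1+\mu)s,z)$, and the solution of (2.3) with coefficient $a+\mu h\in\mathcal A$. In each case (2.3) gives

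$$\mathcal L(w^\mu-w)\ge\mu f^\mu\quad\text{in }\{w>0\},\qquad f^\mu=f_1^\mu Dw^\mu+f_2^\mu,$$

where $f_1^\mu,f_2^\mu$ are bounded and converge locally uniformly as $\mu\to0$. The respective limits $f^0$ are

$$(2.6)\qquad a_s\Gamma-\rho_s,\qquad(sa)_s\Gamma-qw-\rho-s\rho_s,\qquad h\Gamma .$$

Since $w^\mu\ge w$ on $\{w=0\}$, Itô's formula shows that

$$(2.7)\qquad w^\mu-w\ge\mathbb E_{t,x}\big[e^{-qs}(w^\mu-w)(0,X_T-k);\,\tau=T\big]+\mu\,\mathbb E_{t,x}\int_t^\tau e^{-q(u-t)}f^\mu\,du .$$

The last expectation converges to the one with $f^0$. Indeed, $Dw^\mu\rightharpoonup\Gamma$ in $L^2_{\rm loc}$, and the complement of a large compact subset of $\{t<u<T\}$ contributes uniformly little, by (2.1) and $\int|Dw^\mu|\,dz\le C$.

We next bound the slope of the boundary by comparing derivatives of $w$, in the spirit of [10].

**PROPOSITION 2.3.** *Let $a\in\mathcal A$ and $r>0$.*

(i) *$\beta$ is locally Lipschitz with $|\beta'|\le C\sqrt{L/s}$.*

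(ii) *For fixed $t<T$ and $k'>k$, we have $b(t;k')-b(t;k)\ge c(k'-k)$.*

(iii) *There are constants $\kappa>0$ and $s_0\in(0,\frac12)$ such that $\beta(s)\le-2\kappa\sqrt{sL}$ for $s\le2s_0$.*

(iv) *In $\{y>0\}$ the functions $\Gamma$ and $\Gamma_z$ are continuous up to $y=0$, where $\Gamma\le C$, and*

$$(2.8)\qquad\Gamma\le Cp(t,x;T,k)+C\,\mathbb P_{t,x}(\tau<T),$$

$$(2.9)\qquad\Gamma+\sqrt{s/L}\,|\Gamma_z|\le Ce^{-cz_+^2/s}\Big(s^{-1/2}e^{-cz^2/s}+e^{-cy^2/(sL)}\Big).$$

*Proof.* (i) For the first family and $\mu>0$, the inequalities $v,w\ge0$ give $(w^\mu-w)(0,z)\ge-C\mu1_{\{z>0\}}$. Hence (2.7) and Lemma 2.2 imply $w_s\ge-C\Lambda$.

For the second family the initial values agree and $\mu$ may have either sign. Thus

$$sw_s=\mathbb E_{t,x}\int_t^\tau e^{-q(u-t)}f^0\,du\quad\text{in }\{w>0\}.$$

Itô's formula for $w$ shows that $-\mathbb E_{t,x}\int_t^\tau e^{-q(u-t)}\rho\,du\le w$. Using (2.6), Lemma 2.2, and $\Lambda\le w_z$, we arrive at

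$$(2.10)\qquad-Cw_z\le w_s\le C\sqrt{L/s}\;w_z+w/s .$$

In particular, $w_s$ is continuous and vanishes on the boundary. By (2.10), $w$ is nondecreasing along $dz/ds=C$, and $w/s$ is nonincreasing along $dz/ds=-C\sqrt{L/s}$. This proves (i).

(ii) For fixed $t$ and $T$, the function $U(k,x)=e^kw$ is locally Lipschitz. Keeping the optimal $\tau$ fixed while $k$ varies, we find at its points of differentiability that

$$U_k=-e^{k+(r-q)s}\Big(1-\mathbb E_{t,x}\big[e^{-r(\tau-t)};\ \tau<T\text{ or }X_T<k\big]\Big).$$

By (2.4), $U_k\le-ce^k\Lambda=-c(U_x-U)$. Hence the zero set of $U$ is invariant under translations in the direction $(1,c)$.

(iii) Comparison with the European put and put-call parity give $w\ge e^{-qs}\mathbb E_{t,x}(e^{X_T-k}-1)^+-Cs$. The expectation is at least its value for the constant $\underline a$. At $z=-2\kappa\sqrt{sL}$ this value exceeds $s^{3/4}$ if $\kappa$ and $s$ are small.

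(iv) In $\{w>0\}$, the function $a\Gamma=w_s+qw+\rho$ solves $\mathcal L(a\Gamma)=a_s\Gamma$. By (2.10) it takes the bounded boundary values $\rho$. Apply the Feynman–Kac formula up to time $T-s'$ and let $s'\downarrow0$. Since $\Gamma(s',z)\,dz$ tends weakly to the unit mass at $0$, we get (2.8).

The probability in (2.8) is at most $Ce^{-cz_+^2/s}$, because $\beta\le Cs$. It is also at most $Ce^{-cy^2/(sL)}$, because by (i) the boundary moves by at most $C\sqrt{sL}$ before maturity. The geometric mean of these bounds gives (2.9) for $\Gamma$.

On a cylinder of radius $c\sqrt{s/L}$, the rescaled boundary has bounded slope. After flattening, the $W^{2,1}_p$ estimate applies to $a\Gamma-\rho$ near the boundary, and the interior estimate applies to $a\Gamma$ elsewhere. This gives the assertions on $\Gamma_z$. □

## 3. Least-squares formulation.

We use puts for low strikes, calls for high strikes, and both near the money. Let

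$$Q_1=\{(T,k)\in Q:\log K\le\kappa_0\sqrt T\},\qquad Q_2=\{(T,k)\in Q:\log K\ge-\kappa_0\sqrt T\}.$$

Here $\kappa_0>0$ is any number such that, for the constant coefficient $\underline a$, the puts in $Q_1$ and the calls in $Q_2$ are worth more than their intrinsic values. Every small $\kappa_0$ qualifies, because at-the-money prices exceed $c\sqrt T$. By monotonicity the same property holds for all $a\in\mathcal A$. Thus $b(0)<0$ and $k\le C\sqrt T$ on $Q_1$.

Choose a continuous $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-\kappa_0]$ and $0$ on $[\kappa_0,\infty)$. Put $\chi_1=\chi(\log K/\sqrt T)$ and $\chi_2=1-\chi_1$. With $\omega$ from (1.2), let $\mathcal H$ be the Hilbert space of pairs $f=(f_1,f_2)$ with

$$\|f\|^2=\int_Q(\chi_1f_1^2+\chi_2f_2^2)\,\omega\,dT\,dk .$$

A scalar function $\psi$ is identified with $(\psi,\psi)$.

Let $U_{ad}\subset\mathcal A$ be nonempty, closed, and convex. Let $\mathcal R:U_{ad}\to[0,\infty)$ be convex, for instance zero or a Tikhonov term. For data $y_d\in\mathcal H$ and $F=(F_1,F_2)$, the calibration problem is

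$$(P)\qquad\min\ J(a)=\tfrac12\|F(a)-y_d\|^2+\mathcal R(a)\quad\text{over }a\in U_{ad}.$$

This is the reduced form of an MPEC with one system (2.3) for each option.

**PROPOSITION 3.1.** *On $Q_i$, the price $F_i$ is continuously differentiable along segments in $\mathcal A$. For the put and $h\in\mathcal A-\mathcal A$,*

$$(3.1)\qquad F_1'(a)h=e^k\,\mathbb E\int_0^\tau e^{-qt}h\,\Gamma\,dt,$$

*where $\tau=T$ if $r=0$. Both $F_i(a)$ and $F_i'(a)h$ are jointly continuous in $(a,h,T,k)$ and bounded by $C\sqrt Te^{-ck^2/T}$.*

*Proof.* The European case is classical, so we take a put with $r>0$. Let $(a_n,h_n,T_n,k_n)\to(a,h,T,k)$. The diffusions converge uniformly in probability, and hence $w_n\to w$ locally uniformly.

The boundaries $\beta_n$ are equicontinuous by Proposition 2.3(i). Any limit $\tilde\beta$ satisfies $\tilde\beta\le\beta$, and $\mathcal Lw=-\rho$ for $z>\tilde\beta$. As $\rho$ vanishes on no open set, $\tilde\beta=\beta$. The process $X$ crosses a locally Lipschitz curve as soon as it touches it, so $\tau_n\to\tau$ in probability. Moreover, $\Gamma_n\to\Gamma$ locally uniformly in $\{w>0\}$, and $\Gamma_n\le Cs^{-1/2}$. The right-hand side of (3.1) is therefore continuous.

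By (2.7) for the third family, $F_1$ is Lipschitz along segments, and (3.1) holds at every interior point of differentiability. Hence $F_1$ is continuously differentiable along segments. By (2.8),

$$|F_1'(a)h|\le CT\big(p(T,k)+\mathbb P(\tau<T)\big).$$

Since $\mathcal Lv=\rho1_{\{w=0\}}$, the price itself exceeds the European one by at most $CT\,\mathbb P(\tau<T)$. The bounds now follow from (2.1) and $k\le C\sqrt T$. □

We fix a small constant $\varepsilon_0>0$, which will be decreased finitely many times, and put

$$G(T,k)=\sqrt T\,e^{-2\varepsilon_0k^2/T}.$$

From now on $0<\varepsilon\le\varepsilon_0$ and $\lambda\ge0$, so that $G\in\mathcal H$. The functions in Proposition 3.1 are bounded by $CG$, and hence its continuity and differentiability assertions hold in $\mathcal H$.

We call $a^*\in U_{ad}$ *stationary* for $(P)$ if

$$(3.2)\qquad\big\langle F(a^*)-y_d,\ F'(a^*)(\tilde a-a^*)\big\rangle+\mathcal R(\tilde a)-\mathcal R(a^*)\ge0\qquad\forall\,\tilde a\in U_{ad}.$$

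Equivalently, $J$ has no feasible direction of first-order descent. In MPEC terminology this is B-stationarity. Every local minimizer is stationary.

## 4. Linearized problem.

### 4.1. European prices.

Let $V(a)(t,x)=\mathbb E(e^{X_t}-e^x)^+$ and $\mathcal B_a=\partial_t-aD$. Dupire's equation reads $\mathcal B_aV(a)=0$, and $DV(a)=e^xp$. Hence $V(\tilde a)-V(a)$ has zero initial values and solves

$$(4.1)\qquad\mathcal B_a\big(V(\tilde a)-V(a)\big)=(\tilde a-a)DV(\tilde a).$$

By Duhamel's formula and the Gaussian bounds, this difference is bounded by $CG$, and the derivative $\phi=V'(a)h$ satisfies

$$(4.2)\qquad\mathcal B_a\phi=h\,DV(a)=he^xp,\qquad|\phi|\le CG .$$

The next lemma says that the responses of two parabolic operators to the same source form an acute angle.

**LEMMA 4.1.** *Let $a_0,a_1\in\mathcal A$. Let $\phi,\psi\in C^{1,2}(Q)$ be bounded by a multiple of $G$ and satisfy $\mathcal B_{a_0}\phi=\mathcal B_{a_1}\psi$. Let $m>0$ be bounded, with the first and second derivatives of $\log m$ bounded by $M'$. If $\lambda\ge C(1+M')^2$, then*

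$$(4.3)\qquad\langle m\phi,\psi\rangle\ge\frac{\underline a}{4\bar a}\big(\|\sqrt m\,\phi\|^2+\|\sqrt m\,\psi\|^2\big).$$

*In particular, $\|\phi\|\asymp\|\psi\|$ for $\lambda\ge C$.*

*Proof.* We first replace $\omega$ by $e^{2\xi x-2\mu t}$, where $\xi\in\mathbb R$. Put $\varkappa=1+M'+|\xi|$ and

$$(\Phi,\Psi)=\Big(\frac m{a_0+a_1}\Big)^{1/2}e^{\xi x-\mu t}(\phi,\psi),\qquad u=\Phi-\Psi .$$

We have $(\phi-\psi)_t=a_0D\phi-a_1D\psi$. The identity $fD\phi=(f\phi)_{xx}-((2f_x+f)\phi)_x+(D^*f)\phi$ therefore gives

$$u_t+\mu u=(a_0\Phi-a_1\Psi)_{xx}+\partial_xf_1+f_2,\qquad|f_j|\le C\varkappa^j(|\Phi|+|\Psi|).$$

Denote the norm of $L^2(\mathbb R)$ by $|\cdot|_0$. Let $\zeta=(\varkappa^2-\partial_x^2)^{-1}u$ and

$$|u|_{-1}^2=\int u\zeta\,dx=\varkappa^2|\zeta|_0^2+|\zeta_x|_0^2 .$$

Testing the equation with $\zeta$ and using $\zeta_{xx}=\varkappa^2\zeta-u$, we obtain

$$\frac12\frac d{dt}|u|_{-1}^2+\mu|u|_{-1}^2+\int(a_0\Phi-a_1\Psi)(\Phi-\Psi)\,dx\le C\varkappa|u|_{-1}\big(|\Phi|_0+|\Psi|_0\big).$$

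If $\mu\ge C_1\varkappa^2$ with $C_1$ large, the right-hand side is at most $\mu|u|_{-1}^2+\frac12\underline a(|\Phi|_0^2+|\Psi|_0^2)$. As $u$ vanishes at $t=0$, integration yields

$$\int_Q(a_0+a_1)\Phi\Psi\ge\frac{\underline a}2\int_Q(\Phi^2+\Psi^2).$$

This implies (4.3) for the weight $e^{2\xi x-2\mu t}$.

Now take $\mu=\lambda+\lambda'+\xi^2/(4\varepsilon)$ with $\lambda'>0$. The condition on $\mu$ holds if $8C_1\varepsilon_0\le1$ and $\lambda\ge2C_1(1+M')^2$. Since

$$\int_0^\infty\!\!\int_{\mathbb R}\sqrt{\lambda'}\,e^{2\xi x-2\mu t}\,d\xi\,d\lambda'=\text{const}\cdot\omega(t,x),$$

superposition proves (4.3). The last assertion follows by taking $m=1$. □

### 4.2. American prices.

Consider a put with $r>0$ and $(T,k)\in Q_1$. The density of $X$ killed at $\tau$, which is the adjoint state of the MPEC, equals $p-n$, where

$$n(t,x)=\mathbb E\big[p(\tau,X_\tau;t,x);\ \tau<t\big].$$

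The survival ratio $\pi=1-n/p$ takes values in $[0,1]$, vanishes at $x=b(t)$, and solves

$$(4.4)\qquad\pi_t=a\pi_{xx}+\big(2(ap)_x/p+a\big)\pi_x\qquad\text{for }x>b(t),\ 0<t<T .$$

Put $\ell_*=\ell(T,k)$ and

$$\Xi=\frac{x^2}t-\frac{k^2}T+\frac{2z_+^2}s+C_2 .$$

For a large constant $C_2$ we have $\Xi\ge1+k^2s/(2T^2)$. If $z\ge0$, this follows from $x^2/t+2z^2/s\ge k^2/(T-s/2)$. If $z<0$ and $k\le0$, it follows from $x^2\ge k^2$. If $k>0$, it follows from $k^2\le CT$. As a consequence,

$$(4.5)\qquad\ell(t,x)^{-2}\le(T/t)\,\Xi\,\ell_*^{-2},\qquad\ell_*^{-2}\le2\Xi/s .$$

We call the set $\{s\le s_0,\ |z|\le\kappa\sqrt{sL}\}$ the *core*. By Proposition 2.3(iii), it lies in the continuation region.

**LEMMA 4.2.** *Under these assumptions there is a constant $\alpha>0$ with the following properties.*

(i) *For $y>0$, the function $\pi_x$ is continuous up to the boundary, and*

$$|\pi_x|^2\le C\,\frac Tt\frac{L\Xi}s,\qquad|\pi_t|+|\pi_{xx}|\le C\,\frac Tt\frac{L\Xi}s\Big(1+\frac{\sqrt s}y\Big)^{1/2}.$$

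(ii) *In the core,*

$$s^{-1/2}|\pi_x|+|\pi_t|+|\pi_{xx}|\le C\,\frac Tt\,s^{\alpha-1}e^{C(\Xi+z^2/s)}.$$

(iii) *As $s\downarrow0$ in the core, $\pi$ converges uniformly to a number $\pi_*$. This number is continuous in $(a,T,k)\in\mathcal A\times Q_1$ and satisfies*

$$(4.6)\qquad c\le\pi_*\le1,\qquad1-\pi_*\le C\ell_*^{2\alpha}.$$

*Proof.* (i) Rescale a backward cylinder of radius $\varrho=c\min(\sqrt{s/L},\ell(t,x))$ to unit size. By Lemma 2.1(i), the coefficients of (4.4) are then bounded in a Hölder norm. By Proposition 2.3(i), the boundary has bounded slope. The $W^{2,1}_p$ estimate bounds $\pi$ in $C^{3/2,3/4}$ up to the boundary, so $|\pi_x|\le C/\varrho$.

Subtract from $\pi$ its first-order Taylor polynomial in $x$, and apply the interior Schauder estimate on a cylinder of radius $c\min(y,\varrho)$. This gives $|\pi_t|+|\pi_{xx}|\le C\varrho^{-2}(1+\varrho/y)^{1/2}$. Assertion (i) follows from (4.5).

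(ii) For dyadic $s'$, let $A_{s'}=\{s'\le T-\tau<2s'\}$. On this event $X_\tau\le k+Cs'$, and $X_\tau$ lies in a deterministic interval of length $C\sqrt{s'L(s')}$. By the strong Markov property and (2.1), with conditional probability at least $c$ the point $X_T$ then lies in a deterministic subinterval of $(-\infty,k]$ of comparable length. Lemma 2.1(ii) implies

$$\mathbb P(A_{s'})\le C\min\big(\sqrt{s'L(s')},\ \ell_*\big)\,p(T,k).$$

Let $(t,x)$ be in the core, and consider $A_{s'}\cap\{\tau<t\}$. If $T-\tau\le2s_0$, then $x-X_\tau\ge\kappa\sqrt{s'L(s')}$ by Proposition 2.3(iii). Otherwise $t-\tau\ge s_0$. In both cases (2.1) gives, for some constant $\alpha\in(0,\frac18)$,

$$|\partial^{(j)}p(\tau,X_\tau;t,x)|\le C(s')^{2\alpha-(1+j)/2}.$$

We sum over $s'\ge s/2$. For $j=0$ we bound the minimum by $(s'L(s'))^{1/2-\alpha}\ell_*^{2\alpha}$, and for $j=1,2$ by its first argument. The result is

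$$(4.7)\qquad n\le C\ell_*^{2\alpha}p(T,k),\qquad|\partial^{(j)}n|\le Cs^{\alpha-j/2}p(T,k)\quad(j=1,2).$$

Next, $p(T,k)/p(t,x)\le e^{C(\Xi+z^2/s)}$. For $t\ge T/2$, this follows by integrating Lemma 2.1(i) from $(t,x)$ to $(t,k)$ and then to $(T,k)$, and using (4.5). For $t<T/2$ it follows from (2.1), since then $x^2/t\le5\Xi$. Differentiating $n/p$ and using (4.7), Lemma 2.1(i), and (4.5), we obtain (ii).

(iii) The dyadic series for $n$ converges uniformly. Hence $\pi$ tends to $\pi_*=1-n(T,k)/p(T,k)$, and (4.7) gives the second bound in (4.6). The convergence of the series is also locally uniform in $(a,T,k)$. Continuity of $\pi_*$ therefore follows from the convergence of stopping times shown in the proof of Proposition 3.1.

For positivity, the Markov property at time $t=T-s$ gives

$$\pi_*\,p(T,k)=\int_{b(t)}^\infty(\pi p)(t,x)\ \pi_*^{t,x}\,p(t,x;T,k)\,dx,$$

where $\pi_*^{t,x}\ge0$ is the corresponding ratio for the process started at $(t,x)$. For $z\ge0$, the bound just proved applies to this process and gives $1-\pi_*^{t,x}\le Cs^\alpha$. Also $\pi>0$ in the continuation region, by the strong maximum principle and $b(0)<0$. Taking $s$ small, we conclude that $\pi_*>0$.

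Finally, $\pi_*\ge\frac12$ when $\ell_*$ is small, and the remaining parameters form a compact set. This proves the first bound in (4.6). □

**PROPOSITION 4.3.** *Let $r,q\ge0$. For every $a\in\mathcal A$ there are a pair of functions $\Pi(a)=(\Pi_1,\Pi_2)$ and a linear operator $\mathcal K(a)$ such that*

$$(4.8)\qquad F'(a)h=\Pi(a)\,\phi+\mathcal K(a)\phi,\qquad\phi=V'(a)h .$$

*The function $\Pi_i$ is continuous on $\mathcal A\times Q_i$, and its value at $(T,k)$ depends only on $a$ up to time $T$. Moreover,*

$$c\le\Pi_i\le1,\qquad|\Pi_i-e^{-qT}|\le C\ell_*^{2\alpha},\qquad\|\mathcal K(a)\phi\|\le C_\varepsilon\lambda^{-\alpha_\varepsilon}\|\phi\|$$

*for $\lambda>0$, with $C_\varepsilon,\alpha_\varepsilon>0$ independent of $a$ and $\lambda$.*

*Proof.* We first treat the put. If $r=0$, we take $\Pi_1=e^{-qT}$ and $\mathcal K_1=0$. Let $r>0$, and put $g=e^{-qt-z}\Gamma$. Then $g_t+D^*(ag)=0$ for $x>b(t)$. By (3.1) and (4.2),

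$$F_1'(a)h=\int_0^T\!\!\int_{b(t)}^\infty(\phi_t-aD\phi)\,\pi g\,dx\,dt .$$

We integrate by parts over $\{t_1<t<t_2,\ x>b(t)+\eta\}$ and let $\eta\downarrow0$, $t_1\downarrow0$, and $t_2\uparrow T$. The term at $t_1$ disappears because $|\phi|\le C\sqrt t$. As $t_2\uparrow T$, the measure $g\,dx$ tends to $e^{-qT}$ times the unit mass at $k$, and by (2.9) its mass outside the core tends to zero. We obtain (4.8) with $\Pi_1=e^{-qT}\pi_*$ and

$$(4.9)\qquad\mathcal K_1\phi=-\int_0^T(ag\pi_x\phi)(t,b(t))\,dt-\int_0^T\!\!\int_{b(t)}^\infty\mathsf k\,\phi\,dx\,dt,$$

where $\mathsf k=g(\pi_t+a\pi_{xx}+a\pi_x)+2(ag)_x\pi_x$. Absolute convergence follows from the bounds below and $\sqrt\omega\,|\phi|\le Ct^{-1/2}$. Lemma 4.2(iii) gives the properties of $\Pi_1$.

To estimate the weighted norm of $\mathcal K_1$, we multiply its kernels by

$$R=\Big(\frac{\omega(T,k)}{\omega(t,x)}\Big)^{1/2}\le C\,\frac tT\exp\big(-\lambda s-\varepsilon\Xi+2\varepsilon z_+^2/s\big).$$

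If $\varepsilon_0$ is small, (2.9) and Lemma 4.2 give

$$(4.10)\qquad R|\mathsf k|\le Ce^{-\lambda s-\varepsilon\Xi-cz_+^2/s}\,\frac Ls\Big(s^{-1/2}e^{-cz^2/s}+e^{-cy^2/(sL)}\Big)\Theta .$$

Here we may always take $\Theta=\Xi(1+\sqrt s/y)^{1/2}$, and in the core we may take $\Theta=s^\alpha e^{C(\Xi+z^2/s)}$.

We need to gain a positive power of $s$ after integration in $x$. The second term in parentheses provides it directly, since it is concentrated on an interval of length $\sqrt{sL}$. For the first term, let $s\le s_0$ and choose a small constant $\kappa'\le\kappa^2$. If $\Xi+z^2/s\le\kappa'L$, the point lies in the core and $\Theta\le Cs^{\alpha/2}$. Otherwise $\exp(-\varepsilon\Xi/2-cz^2/(2s))$ is at most a positive power of $s$. For $s>s_0$ no gain is needed. Absorbing logarithms, we find $\alpha_\varepsilon\in(0,\frac14)$ such that

$$R|\mathsf k|\le C_\varepsilon e^{-\lambda s}s^{\alpha_\varepsilon-1}\big(\varphi_1(x-k)+\varphi_2(x-b(t;k))\big),$$

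where the functions $\varphi_j\ge0$ depend only on $s$ and have integral at most $1$.

The last factor has a bounded integral in $x$. By Proposition 2.3(ii), it also has a bounded integral in $k$. For fixed $t$ and $T$, Schur's test therefore bounds the operator with kernel $R\mathsf k$, from $L^2(dx)$ to $L^2(dk)$, by $C_\varepsilon e^{-\lambda s}s^{\alpha_\varepsilon-1}$.

The boundary term in (4.9) obeys the same bound. Indeed, $R|ag\pi_x|\le C_\varepsilon e^{-\lambda s}\sqrt{L/s}$ at $x=b(t)$, and Proposition 2.3(ii) gives $\int f(b(t;k))^2dk\le C\int f^2dx$ for every $f$. Young's inequality in time now yields

$$\|\mathcal K_1\|\le C_\varepsilon\int_0^\infty e^{-\lambda s}s^{\alpha_\varepsilon-1}ds\le C_\varepsilon\lambda^{-\alpha_\varepsilon}.$$

For the call we use (2.2). The European sensitivity of the reflected model is $e^x\phi(t,-x)$, and $\omega$ is even in $k$. The multiplier is again $e^{-qT}$ times a survival ratio. In the reflected variables the kernels acquire the factor $e^{(r-q)T+z}$. It is bounded on the boundary and is absorbed by $e^{-cz_+^2/s}$ in (4.10). □

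## 5. Stationary points of problem $(P)$.

Let $a,\tilde a\in\mathcal A$ and $h=\tilde a-a$. For $0\le\theta\le1$ we set

$$a_\theta=a+\theta h,\qquad\phi_\theta=V'(a_\theta)h,\qquad\psi_\theta=V(a_\theta)-V(a),\qquad\psi=\psi_1 .$$

**LEMMA 5.1.** *For every $\eta>0$ there is $\lambda_1(\varepsilon,\eta)$ such that, for $\lambda\ge\lambda_1$ and all $a,\tilde a\in\mathcal A$,*

$$(5.1)\qquad\|\phi_\theta\|\asymp\|\psi\|,\qquad\|\psi_\theta\|\asymp\theta\|\psi\|,\qquad\|\psi_\theta-\theta\phi_0\|\le C\theta^2\|\psi\|,$$

$$(5.2)\qquad\|F'(a)h-\Pi(a)\phi_0\|+\|F(\tilde a)-F(a)-\Pi(a)\psi\|\le\eta\|\psi\| .$$

*Proof.* Write $\mathcal B_\theta=\mathcal B_{a_\theta}$. For $\theta>0$, equations (4.1) and (4.2) give

$$\mathcal B_0\phi_0=\mathcal B_\theta(\psi_\theta/\theta)=\mathcal B_1\psi=hDV(a),\qquad\mathcal B_\theta\phi_\theta=\mathcal B_0(\psi_\theta/\theta)=hDV(a_\theta).$$

Subtracting, we find $\mathcal B_0(\psi_\theta/\theta-\phi_0)=hD\psi_\theta$, that is,

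$$\mathcal B_0\big(\psi_\theta-\psi_\theta/\theta+\phi_0\big)=\mathcal B_1\psi_\theta .$$

Lemma 4.1, applied to these identities, proves (5.1).

By (4.8),

$$F(\tilde a)-F(a)-\Pi(a)\psi=\int_0^1\Big[\big(\Pi(a_\theta)-\Pi(a)\big)\phi_\theta+\mathcal K(a_\theta)\phi_\theta\Big]d\theta .$$

For large $\lambda$, all terms with $\mathcal K$ are small relative to $\|\psi\|$. As $\eta$ is arbitrary, it remains to bound the norm of the first integrand by $C\eta\|\psi\|$.

Let $T_*$ be the infimum of the maturities at which $|\Pi_i(a_\theta)-\Pi_i(a)|>\eta$ for some $i$ and some strike in $Q_i$. If there is no such maturity, we are done. Otherwise we claim that

$$(5.3)\qquad\int_{Q\cap\{t<T_*-\nu\}}\psi^2\,dx\,dt\ge\nu$$

for some $\nu=\nu(\eta)>0$ that is independent of $a,\tilde a,\theta$.

Suppose not. Then there are $a_n,\tilde a_n,\theta_n$ and points $(T_n,k_n)$ at which the multipliers differ by more than $\eta$, while the integral of the corresponding $\psi^2$ over $\{t<T_n-2/n\}$ tends to zero. Since $|\Pi_i-e^{-qT}|\le C\ell_*^{2\alpha}$, these points stay in a compact subset of $Q$. We pass to a subsequence along which everything converges. In the limit $V(\tilde a)=V(a)$ up to time $T$. By (4.1), $\tilde a=a$ up to time $T$, so the limiting multipliers agree at $(T,k)$. This contradicts their continuity.

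Maturities below $T_*$ contribute at most $C\eta^2\|\psi\|^2$ to the squared norm in question. By (4.2) and (5.3), the others contribute at most

$$Ce^{-2\lambda T_*}\le C\nu^{-1}e^{-2\lambda\nu}\|\psi\|^2 ,$$

which is below $\eta^2\|\psi\|^2$ for large $\lambda$. □

We come to the main theorem.

**THEOREM 5.2.** *Let $\bar T>0$, $r,q\ge0$, and the bounds defining $\mathcal A$ be arbitrary, and let $\mathcal H$ be as in section 3. There are $\varepsilon_0>0$, $\gamma\in(0,\frac12]$, and $\theta_0\in(0,1]$ with the following property. For every $\varepsilon\in(0,\varepsilon_0]$ there is $\lambda_0$ such that, for all $\lambda\ge\lambda_0$, all $a,\tilde a\in\mathcal A$, and $h=\tilde a-a$,*

$$(5.4)\qquad\big\langle F'(a)h,\ F(\tilde a)-F(a)\big\rangle\ge\gamma\big(\|F'(a)h\|^2+\|F(\tilde a)-F(a)\|^2\big),$$

$$(5.5)\qquad\|F(a+\theta h)-F(a)-\theta F'(a)h\|\le\tfrac12\gamma^2\theta\,\|F'(a)h\|\qquad(0\le\theta\le\theta_0).$$

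*Moreover, for every compact $\Sigma\subset Q$,*

$$(5.6)\qquad\|h\|_{L^\infty(\Sigma)}\le C_{\Sigma,\lambda}\|F(\tilde a)-F(a)\|^{1/4}.$$

*Proof.* Put $m=\chi_1\Pi_1(a)^2+\chi_2\Pi_2(a)^2$, and let $\eta\le1$. By Lemma 5.1, the inner product in (5.4) differs from $\langle m\phi_0,\psi\rangle$ by at most $C\eta\|\psi\|^2$.

The function $m$ is continuous on $\mathcal A\times Q$, with $c\le m\le1$ and $|m-e^{-2qT}|\le C\ell_*^{2\alpha}$. As $a$ varies, these functions thus form a uniformly equicontinuous family on $Q$. Mollification gives $\tilde m\in[c,1]$ with $|\tilde m-m|\le\eta$ and with derivative bounds that depend on $\eta$ but not on $a$.

Since $\mathcal B_a\phi_0=\mathcal B_{\tilde a}\psi$, Lemma 4.1 shows for large $\lambda$ that $\langle\tilde m\phi_0,\psi\rangle\ge c\|\psi\|^2$, with $c$ independent of $\eta$. For small $\eta$, the inner product in (5.4) is therefore at least $c\|\psi\|^2$. By Lemma 5.1, both of its factors have norm at most $C\|\psi\|$. This proves (5.4) and

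$$(5.7)\qquad\|F'(a)h\|\asymp\|F(\tilde a)-F(a)\|\asymp\|\psi\|,$$

with constants independent of $\eta$, $\varepsilon$, and $\lambda$.

Next we apply (5.2) to the pairs $(a,\tilde a)$ and $(a,a_\theta)$. Together with (5.1), this bounds the left-hand side of (5.5) by $C\theta(\theta+\eta)\|\psi\|$. In view of (5.7), inequality (5.5) holds once $\theta_0$ and $\eta$ are small. This choice of $\eta$ fixes $\lambda_0$.

Finally, we test $\mathcal B_a\psi=hDV(\tilde a)$ with a nonnegative bump of mass one and radius $\varrho$, supported within distance $C\varrho$ of a given point of $\Sigma$. Near $\Sigma$ the function $DV(\tilde a)$ lies between positive constants, and $h$ is Lipschitz. At that point we therefore have

$$|h|\le C_{\Sigma,\lambda}\big(\varrho+\varrho^{-3}\|\psi\|\big)$$

for all small $\varrho$. Optimizing in $\varrho$ and using (5.7) proves (5.6). □

**THEOREM 5.3.** *Let $\varepsilon,\lambda,\gamma$ be as in Theorem 5.2, and let $a^*$ be stationary for $(P)$. Then*

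$$(5.8)\qquad J(a^*)\le\gamma^{-2}\inf_{U_{ad}}J,$$

*and for every $a^\dagger\in U_{ad}$ and every compact $\Sigma\subset Q$,*

$$(5.9)\qquad\|a^*-a^\dagger\|_{L^\infty(\Sigma)}\le C_{\Sigma,\lambda}\big(\|F(a^\dagger)-y_d\|^2+\mathcal R(a^\dagger)\big)^{1/8}.$$

*In particular, if $y_d=F(a^\dagger)$ with $a^\dagger\in U_{ad}$ and $\mathcal R=0$, then $a^\dagger$ is the only stationary point.*

*Proof.* Put $u=F'(a^*)(a^\dagger-a^*)$, $v=F(a^\dagger)-F(a^*)$, and $e=F(a^\dagger)-y_d$. Condition (3.2) says that

$$\langle u,v\rangle+\mathcal R(a^*)\le\langle u,e\rangle+\mathcal R(a^\dagger).$$

By (5.4) and $\langle u,e\rangle\le\gamma\|u\|^2+\|e\|^2/(4\gamma)$, we get

$$\gamma\|v\|^2+\mathcal R(a^*)\le\frac{\|e\|^2}{4\gamma}+\mathcal R(a^\dagger)\le\frac{J(a^\dagger)}{2\gamma}.$$

With (5.6) this gives (5.9). Since $\gamma\le\frac12$, it also gives

$$J(a^*)\le\|v\|^2+\mathcal R(a^*)+\|e\|^2\le\Big(\frac1{2\gamma^2}+2\Big)J(a^\dagger)\le\gamma^{-2}J(a^\dagger).\qquad\square$$

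## 6. A Gauss–Newton solver.

We take $\mathcal R=0$, so that regularization is provided by the constraints alone. Each step of the following method solves one convex quadratic program.

### 6.1. Algorithm.

Fix $\theta\in(0,\theta_0]$.

(1) Choose any $a^{(0)}\in U_{ad}$, and set $n=0$.

(2) Compute a minimizer $\hat a^{(n)}$ of

$$\big\|F(a^{(n)})-y_d+F'(a^{(n)})(\hat a-a^{(n)})\big\|^2\quad\text{over }\hat a\in U_{ad}.$$

(3) Put $a^{(n+1)}=a^{(n)}+\theta(\hat a^{(n)}-a^{(n)})$, increase $n$ by one, and go to (2).

A minimizer in step (2) exists by Proposition 3.1 and the compactness of $U_{ad}$.

### 6.2. Global convergence.

**THEOREM 6.1.** *Let $\varepsilon,\lambda,\gamma,\theta_0$ be as in Theorem 5.2, and suppose that $\|F(a^\dagger)-y_d\|\le\delta$ for some $a^\dagger\in U_{ad}$. For every starting point in $U_{ad}$, the residuals $e_n=\|F(a^{(n)})-y_d\|$ satisfy*

$$e_n\le(1-\theta\gamma^2)^ne_0+2\delta/\gamma^2 .$$

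*Moreover, $\|a^{(n)}-a^\dagger\|_{L^\infty(\Sigma)}\le C_{\Sigma,\lambda}(e_n+\delta)^{1/4}$ for every compact $\Sigma\subset Q$.*

*Proof.* Write $a=a^{(n)}$, $h=\hat a^{(n)}-a$, $u=F'(a)(a^\dagger-a)$, and $v=F(a^\dagger)-F(a)$. By (5.4),

$$\|v-2\gamma u\|^2\le(1-4\gamma^2)\|v\|^2 .$$

The point $a+2\gamma(a^\dagger-a)$ is feasible in step (2), and $\|v\|\le e_n+\delta$. Hence

$$\|F(a)-y_d+F'(a)h\|\le(1-2\gamma^2)\|v\|+\delta\le(1-2\gamma^2)e_n+2\delta .$$

The point $a$ is feasible too, which gives $\|F'(a)h\|\le2e_n$. By (5.5),

$$e_{n+1}\le(1-\theta)e_n+\theta\big((1-2\gamma^2)e_n+2\delta\big)+\theta\gamma^2e_n=(1-\theta\gamma^2)e_n+2\theta\delta .$$

Induction proves the first assertion, and (5.6) proves the second. □

## 7. Extensions and limitations.

### 7.1. Finitely many quotes.

Let $\omega_n$ be nonnegative measures with finite support in $Q$ such that $G^2\omega_n\to G^2\omega\,dT\,dk$ against bounded continuous functions. Sufficiently fine Riemann sums over compact sets exhausting $Q$ have this property. Let $(P_n)$, with objective $J_n$, be problem $(P)$ for the measure $\omega_n$, data $y_n$, and a convex regularizer $\mathcal R_n\ge0$.

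**COROLLARY 7.1.** *Let $\varepsilon,\lambda$ be as in Theorem 5.2, and suppose that $J_n(a^\dagger)\to0$ for some $a^\dagger\in U_{ad}$. Then every sequence of stationary points $a_n$ of $(P_n)$ converges to $a^\dagger$ locally uniformly.*

*Proof.* Let $a$ be the limit of a subsequence, and put $u_n=F'(a_n)(a^\dagger-a_n)$. In the inner product defined by $\omega_n$, stationarity gives

$$\langle u_n,F(a^\dagger)-F(a_n)\rangle_n\le\langle u_n,F(a^\dagger)-y_n\rangle_n+\mathcal R_n(a^\dagger)\longrightarrow0 .$$

By Proposition 3.1, the integrands on the left converge locally uniformly and are bounded by $CG^2$. Hence $\langle F'(a)(a^\dagger-a),F(a^\dagger)-F(a)\rangle\le0$. By (5.4) and (5.6), $a=a^\dagger$. □

### 7.2. The weight.

The conclusion of Theorem 5.3 fails if $\lambda$ is kept fixed while the derivative bound grows.

**PROPOSITION 7.2.** *Let $r=q=0$, $\underline a=\frac23$, $\bar a=2$, and $a^\dagger\equiv1$. For every sufficiently small $\varepsilon\ge0$ and every $\lambda\ge0$, there are $M$ and a segment $U_{ad}\subset\mathcal A$ containing $a^\dagger$ such that $(P)$, with $y_d=F(a^\dagger)$ and $\mathcal R=0$, has a local minimizer that is not global.*

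*Proof.* Let $a_n(x)=(1+\frac12\sin nx)^{-1}$. Its harmonic mean is $1$. By the strict concavity of $u\mapsto2u/(1+u)$, the harmonic mean of $(1+a_n)/2$ is a number $\hat a>1$.

The speed measures of the corresponding martingales $e^X$ converge to those for the constants $1$ and $\hat a$. Hence the diffusions converge in law [25], and the option prices converge pointwise. They are dominated by the prices for the constant $2$, which belong to $\mathcal H$ for small $\varepsilon$. It follows that

$$J(a_n)\to0,\qquad J\big((1+a_n)/2\big)\to J(\hat a)>0 .$$

Fix a large $n$, choose $M$ such that $a_n\in\mathcal A$, and let $U_{ad}$ be the segment from $a^\dagger$ to $a_n$. On the half adjacent to $a_n$, the minimum of $J$ is not attained at the midpoint. It is therefore attained at a local minimizer of $(P)$. This point differs from $a^\dagger$, so $J>0$ there by (4.1). □

The threshold $\lambda_0$ in Theorem 5.2 is obtained partly by compactness, and we make no claim about its size for market parameters. Our proof uses the factor $e^{2\varepsilon k^2/T}$ to control the derivatives of $\pi$ far from the money, and it uses the overlap of puts and calls to make $m$ continuous. We do not know whether either can be dropped.
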